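# The Price of Onesidedness in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onesided crossvalidation and do-validation tune a density estimator through a harder problem, in which the density at a point is estimated from the observations on one side of it. We determine how much harder this problem is. For the minimax mean integrated squared error over a Sobolev ball of smoothness $s>0$ in dimension $d$, onesidedness costs asymptotically a factor of exactly $2+2s/d$ in sample size. This holds for half-spaces in $\mathbb R^d$. For periodic Sobolev balls on the unit cube it holds for every deterministic order of scanning the sample space. A sequential form of onesided crossvalidation attains the constant without knowing the smoothness or the radius; for $s\le d/2$ this requires densities bounded by $\log n$. Under Kullback–Leibler loss all scanning orders are asymptotically equivalent for every class of densities on the cube that is bounded away from zero and infinity and has minimax risk of larger order than $(\log n)/n$. Finally, we study a map from onesided to twosided kernels. For every square integrable density and every $n\ge2$, it multiplies the excess risk over the best kernel by at most four.

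Keywords: onesided crossvalidation, do-validation, exact minimax constant, adaptive estimation, spectral factorization.

## 1 Introduction

Hart and Yi (1998) proposed to crossvalidate an estimator that uses only the data on one side of each point, and then to rescale the selected bandwidth. Mammen, Martínez-Miranda, Nielsen and Sperlich (2010) studied combinations of such selectors for densities. They recommended do-validation, the average of the leftsided and the rightsided bandwidth. The usual explanation of its success is that crossvalidation is more stable in a harder problem, see Mammen et al. (2014). This explanation rests on calculations for particular kernels, and the rescaling constant changes with the smoothness of the density (Savchuk, 2017).

Three questions lie behind the method. How much harder is onesided estimation when all estimators are allowed? Does the choice of side matter? Does a solution of the onesided problem determine a solution of the twosided one without smoothness assumptions?

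We observe independent $X_1,\dots,X_n$ with density $f$. Our main criterion is the mean integrated squared error (MISE),

$$\mathrm E\|\widehat f-f\|^2=\mathrm E\int\{\widehat f(x)-f(x)\}^2dx .$$

We show that on a Sobolev ball the best onesided estimator needs asymptotically $2+2s/d$ times as many observations as the best unrestricted one. On the line with two derivatives the factor is six. On the cube, with periodic smoothness, the factor is the same whether the space is scanned from the left, from the centre outwards, or in a finely interleaved order.

Exact twosided constants go back to Pinsker (1980). For densities see Efromovich and Pinsker (1982), Golubev (1992) and Schipper (1996), and for adaptation see Dalelane (2005) and Rigollet (2006). Cheng, Fan and Marron (1997) found optimal linear estimators at a single boundary point.

The closest onesided results belong to filtering theory, and we use several of its ideas. The logarithmic formula for the error of a causal Wiener filter is due to Yovits and Jackson (1955). Minimax filtering and extrapolation in stationary noise were studied by Poor (1980) and Golubev and Pinsker (1983). The link between causal error and mutual information is due to Duncan (1970). It was developed by Guo, Shamai and Verdú (2005), for Poisson observations by Atar and Weissman (2012), and in minimax form by No and Weissman (2014). Cohen, Weissman and Merhav (2008) used it to compare scans of random fields.

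These results do not give the MISE in the density model. There the noise level is the unknown density itself, and squared error is not an information quantity. Our main contribution is the exact constant in this model, uniformly over scans, together with its adaptive attainment. The distance between a selected bandwidth and the ISE-optimal one, studied by Hall and Johnstone (1992), is a different question that we do not treat.

Section 2 defines the estimators. Section 3 gives the minimax results, and Section 4 gives an oracle inequality for sequential onesided crossvalidation. Section 5 contains exact results for kernels at a fixed sample size. Proofs are in the Appendix.

## 2 A general class of onesided estimators

The sample space $\mathcal X$ is $[0,1]^d$ or $\mathbb R^d$. Put $\widetilde g(t)=\int_{\mathcal X}e^{it\cdot x}g(x)dx$. Let $\nu$ be counting measure on $2\pi\mathbb Z^d$ for the cube, and $(2\pi)^{-d}dt$ for $\mathbb R^d$. The Sobolev ball $\mathcal F(s,Q)$ consists of the probability densities with

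$$|f|_s^2=\int|t|^{2s}|\widetilde f(t)|^2d\nu(t)\le Q .$$

It is bounded in $L^2$, and in $L^\infty$ if $s>d/2$. For both spaces we write $\langle\psi\rangle=(2\pi)^{-d}\int_{\mathbb R^d}\psi(t)dt$.

A *scan* is a nonrandom Borel function $\rho:\mathcal X\to\mathbb R$ whose level sets have Lebesgue measure zero. Write $y\prec x$ if $\rho(y)<\rho(x)$. A random function $\widehat f$ is *onesided* if $\widehat f(x)$ is a jointly measurable function of $x$ and of the set $\{X_i:X_i\prec x\}$. This function may depend on $n$ and need not be linear. On the line, $\rho(x)=x$ and $\rho(x)=-x$ give the leftsided and rightsided estimators.

We use two constructions. On $\mathbb R^d$ a *kernel* is any real $L\in L^2$. It is onesided if $L(u)=0$ for $u_1\le0$, which corresponds to $\rho(x)=x_1$. With $m=n-1$ put

$$\widehat f_L(x)=\frac1m\sum_{i=1}^nL(x-X_i).$$

The divisor $m$ simplifies exact formulas. For $f\in L^2$, Parseval's identity gives

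$$\mathrm{MISE}(L)=\frac nm M(L)-\frac{\|f\|^2}m,\qquad M(L)=\big\langle|1-\widetilde L|^2|\widetilde f|^2\big\rangle+\frac{\|L\|^2}m. \tag{1}$$

The following form of spectral factorization produces a onesided kernel with prescribed bias.

**Lemma 1.** *Let $S:\mathbb R^d\to[0,1]$ be even, with $\log S\in L^1\cap L^2$. There is a onesided kernel $L_S$, continuous off $\{u_1=0\}$, such that $\operatorname{Re}\widetilde L_S$ is integrable and*

$$|1-\widetilde L_S|^2=S,\qquad\langle2\operatorname{Re}\widetilde L_S\rangle=\langle-\log S\rangle,\qquad\|L_S\|^2=\langle S-1-\log S\rangle .$$

By $L_S$ we always mean the kernel constructed in the proof. For $a,h>0$, the estimator $\widehat f_{a,h}$ on $\mathbb R^d$ is $\widehat f_{L_S}$ with $S(t)=\min(|ht|^{2a},1)$.

On the cube we allow any scan and use ridge regression on the region already scanned. The functions $e_t(x)=\cos(t\cdot x)+\sin(t\cdot x)$, $t\in2\pi\mathbb Z^d$, form an orthonormal basis. Put $g_a(t)=(|t|^{-2a}-1)_+$ for $t\neq0$, $g_a(0)=0$, and

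$$v(x)=\big(g_a(ht)^{1/2}e_t(x)\big)_{|ht|<1},\qquad A_x=I+\int_{y\prec x}v(y)v(y)^Tdy .$$

The estimator on the cube is

$$\widehat f_{a,h}(x)=1+v(x)^TA_x^{-1}\Big\{\frac1n\sum_{X_i\prec x}v(X_i)-\int_{y\prec x}v(y)dy\Big\}. \tag{2}$$

## 3 Asymptotic theory

Let $R_n$ be the minimax MISE over $\mathcal F(s,Q)$ among all estimators. Let $R_n(\rho)$ be the minimax MISE among those that are onesided for $\rho$. With $\omega=\langle\mathbf 1_{\{|t|\le1\}}\rangle$ define

$$c_1(s)=\frac{4s^2\omega}{d(d+2s)},\qquad c_2(s)=\frac{2s^2\omega}{(d+s)(d+2s)},$$

$$r_k(n)=\min_{h>0}\Big\{Qh^{2s}+\frac{c_k(s)}{nh^d}\Big\},\qquad k=1,2. \tag{3}$$

The index counts the sides, and $r_2(n)$ is Pinsker's bound. We consider two settings.

(A1) $\mathcal X=[0,1]^d$, and $\rho_n$ is an arbitrary sequence of scans.

(A2) $\mathcal X=\mathbb R^d$, and $\rho_n(x)=x_1$.

**Theorem 1. *The price of onesidedness.*** *Let $s,Q>0$. Under (A1) or (A2), $R_n\sim r_2(n)$ and*

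$$R_n(\rho_n)\sim r_1(n)=r_2\Big(\frac{n}{2+2s/d}\Big).$$

*In particular $R_n(\rho_n)/R_n\to(2+2s/d)^{2s/(2s+d)}$. The onesided bound is attained by $\widehat f_{s,h}$, where $h$ minimizes (3) for $k=1$. The lower bound $R_n(\rho_n)\ge(1+o(1))r_1(n)$ also holds for every sequence of scans of $\mathbb R^d$.*

The theorem gives a benchmark for the estimator used in do-validation. Take $\mathcal X=\mathbb R$ and $s=2$. The onesided local linear Epanechnikov kernel is

$$L(u)=\tfrac{12}{19}(8-15u)(1-u^2)\mathbf 1_{(0,1)}(u),\qquad\|L\|^2=\tfrac{56832}{12635}.$$

We have $1-\widetilde L(t)=t^2\int_0^1e^{ity}P(y)dy$ with $P(y)=\int_y^1(u-y)L(u)du$. The function $P$ is first convex and then concave, and $P(0)=P(1)=P'(1)=0$. Hence $P\le0$, and $|1-\widetilde L(t)|\le t^2|\int_0^1P|=11t^2/190$.

By (1), the maximal risk of this kernel at its best bandwidth is asymptotically at most (3) with the constant $(11/190)^{1/2}\|L\|^2\approx1.082$. The optimal constant is $c_1(2)=16/(5\pi)\approx1.019$. Measured in sample size, the local linear estimator therefore has minimax efficiency of at least 94% among all onesided estimators.

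Sobolev balls are invariant under reflection, so one may ask whether the side matters for asymmetric classes, such as monotone densities. We answer this for the loss

$$\ell(f,\widehat f)=\int\{f\log(f/\widehat f)-f+\widehat f\}.$$

For a class $\mathcal G$ of densities, let $\mathcal K_n$ and $\mathcal K_n(\rho)$ be the unrestricted and the onesided minimax risks. Let $C_n$ be the supremum, over finitely supported priors on $\mathcal G$, of the mutual information between $f$ and $(X_1,\dots,X_n)$.

**Theorem 2. *Arbitrary classes.*** *Let $\mathcal G$ be any nonempty class of densities on $[0,1]^d$ with values in $[1/B,B]$. There is a constant $c$, depending only on $B$, such that for all $n\ge3$ and all scans*

$$\Big|\mathcal K_n(\rho)^{1/2}-(C_n/n)^{1/2}\Big|\le c\Big(\frac{\log n}n\Big)^{1/2},\qquad C_n\le\sum_{k=0}^{n-1}\mathcal K_k .$$

*Hence, if $n\mathcal K_n/\log n\to\infty$, then $\mathcal K_n(\rho_n)\sim\mathcal K_n(\rho_n')$ for any two sequences of scans. If $n^r\mathcal K_n$ has a finite positive limit for some $0<r<1$, then $\limsup\mathcal K_n(\rho_n)/\mathcal K_n\le1/(1-r)$.*

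This is the counterpart, for a fixed number of observations, of the Poisson identities cited in Section 1.

## 4 Combining estimators by sequential onesided crossvalidation

The estimator in Theorem 1 depends on $s$ and $Q$. Choosing its parameters from the whole sample would destroy onesidedness. At each point we therefore use only the part of the crossvalidation score accumulated so far.

Let $\widehat f_1,\dots,\widehat f_J$ be onesided for the same scan, with values in $[0,B]$. Put

$$\mathrm{OSCV}_j(u)=\int_{\rho(y)<u}\widehat f_j(y)^2dy-\frac2n\sum_{\rho(X_i)<u}\widehat f_j(X_i).$$

No observation needs to be left out, since $X_i$ does not precede itself. With weights that sum to one, define

$$\widehat f(x)=\sum_{j=1}^Jw_j(\rho(x))\widehat f_j(x),\qquad w_j(u)\propto\exp\Big\{-\frac n{8B}\mathrm{OSCV}_j(u)\Big\}. \tag{4}$$

This estimator is again onesided. Exponential weights are usually run along the sample index, as in Yang and Barron (1999) and Juditsky, Rigollet and Tsybakov (2008). Here they are run along the scan.

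**Theorem 3. *Oracle inequality.*** *On either sample space and for any scan, suppose that $f\le B$, $n\ge3$ and $\mathrm E\|\widehat f_j\|^2<\infty$ for all $j$. Then (4) satisfies*

$$\big(\mathrm E\|\widehat f-f\|^2\big)^{1/2}\le\min_j\big(\mathrm E\|\widehat f_j-f\|^2\big)^{1/2}+5\Big(\frac{B\log(nJ)}n\Big)^{1/2}.$$

The candidates may be nonlinear. Neither sample splitting nor a stability condition is needed.

**Corollary 1. *Sharp adaptation.*** *Assume (A1) or (A2). Apply (4) with $B=\log n$ to the estimators $\widehat f_{i/j,\,1/k}$, $1\le i,j,k\le n$, truncated to $[0,B]$. Then for all $s,Q>0$,*

$$\sup\big\{\mathrm E\|\widehat f-f\|^2:f\in\mathcal F(s,Q),\ f\le\log n\big\}\sim r_1(n),$$

*and this is the asymptotic onesided minimax risk of that class. For $s>d/2$ the restriction $f\le\log n$ can be dropped.*

## 5 Finite sample theory for kernels

We now return from the onesided problem to the twosided one. Let $\mathcal X=\mathbb R^d$. For a onesided kernel $L$, let $\check L(u)=L(-u)$ be its version for the other side. Instead of rescaling a bandwidth, we combine the two kernels into

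$$L+\check L-L*\check L .$$

This expression is familiar from the factorization theory of Gohberg and Krein (1970). Its Fourier transform is $1-|1-\widetilde L|^2$. Let $\mathrm{do}(L)$ be the kernel whose transform is the positive part of this function.

Watson and Leadbetter (1963) found the best of all kernels. In our normalization it is $K^*$, where

$$\widetilde K^*=\frac{m|\widetilde f|^2}{1+m|\widetilde f|^2},\qquad M(K^*)=W(m),\qquad W(u)=\Big\langle\frac{|\widetilde f|^2}{1+u|\widetilde f|^2}\Big\rangle .$$

**Theorem 4. *Transfer without a rescaling constant.*** *Let $f\in L^2$ be a density and $n\ge2$. The best onesided kernel is $L^*=L_S$ with $S=1/(1+m|\widetilde f|^2)$, and*

$$M(L^*)=\frac1m\big\langle\log(1+m|\widetilde f|^2)\big\rangle=\frac1m\int_0^mW(u)du. \tag{5}$$

*Moreover $\mathrm{do}(L^*)=K^*$, and every onesided kernel $L$ satisfies*

$$\mathrm{MISE}(\mathrm{do}(L))-\mathrm{MISE}(K^*)\le4\{\mathrm{MISE}(L)-\mathrm{MISE}(L^*)\}. \tag{6}$$

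Identity (5) is the density version of the Yovits–Jackson formula. Inequality (6) shows that onesided risk is a valid surrogate for twosided risk at any smoothness. It compares nonrandom kernels with the best kernel overall, not with the best bandwidth of a fixed kernel.

There is a matching identity for data-driven kernels. Consider the score

$$\mathrm{CV}(L)=\int\Big\{\frac1n\sum_iL(x-X_i)\Big\}^2dx-\frac2{n^2}\sum_{i\ne j}L(X_i-X_j).$$

For onesided $L$ this is the criterion used in do-validation. Let $B_1,\dots,B_J$ be disjoint bounded symmetric sets of positive measure. Let $I_j$ be the average over $B_j$ of $I(t)=n^{-1}|\sum_ie^{it\cdot X_i}|^2$.

**Proposition 1.** *Let $S$ range over the functions that equal a constant $S_j\in(0,1]$ on each $B_j$ and one elsewhere. Take the continuous version of $\mathrm{do}(L_S)$. Almost surely, $\mathrm{CV}(L_S)$ and $\mathrm{CV}(\mathrm{do}(L_S))$ have the same unique minimizer, $S_j=\min(1,1/I_j)$.*

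In this class, indirect and direct crossvalidation thus select the same twosided estimator. It is a blockwise Stein estimator of the type studied by Rigollet (2006).

## Appendix

**Proof of Lemma 1.**

Put $q=-\frac12\log S\ge0$. Its inverse Fourier transform $q^\vee$ is real, even, continuous and square integrable. Let $H$ be the transform of $b(u)=2q^\vee(u)\mathbf 1_{\{u_1>0\}}$. Then $\operatorname{Re}H=q$. Define $\widetilde L_S=1-e^{-H}$, so that $|1-\widetilde L_S|^2=S$.

For almost every $(t_2,\dots,t_d)$, the Paley–Wiener theorem places $t_1\mapsto H(t)$ in the Hardy space $\mathcal H^2$ of the upper half-plane. Its real part there is the Poisson integral of $q$, and is therefore nonnegative. For $\operatorname{Re}z\ge0$ we have

$$|1-e^{-z}|\le|z|,\qquad|1-e^{-z}-z|\le|z|^2/2 .$$

The first bound shows that $\widetilde L_S$ is in $L^2$, and in $\mathcal H^2$ as a function of $t_1$. Hence $L_S$ is onesided. It is real because $H(-t)=\overline{H(t)}$.

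The second bound shows that $\widetilde L_S-H$ is integrable, so $L_S-b$ has a continuous version. This version vanishes for $u_1<0$, and hence at the origin. Thus $\langle\widetilde L_S-H\rangle=0$, which gives the second identity. The third follows from $|\widetilde L_S|^2=S-1+2\operatorname{Re}\widetilde L_S$. ∎

We need two further lemmas.

**Lemma 2.** *Let $E$ have finite measure, let $v:E\to\mathbb R^p$ be bounded and measurable, and let $F\in L^2(E)$. With all integrals restricted to $E$, put $A_x=I+\int_{y\prec x}vv^T$ and $b_x=\int_{y\prec x}Fv$. Let $A$ and $b$ be the same expressions with integration over all of $E$. Then*

$$\int v(x)^TA_x^{-1}v(x)dx=\log\det A, \tag{7}$$

$$\int_{x\succ y}A_x^{-1}v(x)v(x)^TA_x^{-1}dx=A_y^{-1}-A^{-1}, \tag{8}$$

$$\int\{F(x)-v(x)^TA_x^{-1}b_x\}^2dx=\int F^2-b^TA^{-1}b. \tag{9}$$

*Proof.* As functions of $\rho(x)$, both $A_x$ and $b_x$ have bounded variation. They are continuous because level sets are null. Apply the chain rule for Stieltjes integrals to $\log\det A_x$, $A_x^{-1}$ and $b_x^TA_x^{-1}b_x$. ∎

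**Lemma 3.** *If $H$ is a bounded onesided random function and $\delta^2=(\log n)/n$, then*

$$\Big|\mathrm E\frac1n\sum_iH(X_i)-\mathrm E\int Hf\Big|\le\delta\Big(\mathrm E\int H^2f\Big)^{1/2}+\frac{2\sup|H|}n .$$

*Proof.* Put $p(x)=\mathrm P(X_1\not\prec x)$ and $Z(x)=\#\{i:X_i\not\prec x\}/(np(x))-1$. Let $H'$ be $H$ computed without $X_1$. Onesidedness gives

$$\mathrm EH(X_1)=\int f\,\mathrm EH',\qquad\mathrm E[H(x)\mathbf 1_{\{X_1\not\prec x\}}]=p(x)\mathrm EH'(x).$$

By symmetry, the difference to be bounded equals $\mathrm E\int HZf$.

The variable $p(X_1)$ is uniform on $(0,1)$. Also $\mathrm EZ^2\le1/(np)$ and $\mathrm E|Z|\le2$. Hence

$$\int_{p\ge1/n}f\,\mathrm EZ^2\le\delta^2,\qquad\int_{p<1/n}f\,\mathrm E|Z|\le2/n .$$

The Cauchy–Schwarz inequality on the first region completes the proof. ∎

**Proof of Theorem 1: upper bounds.**

The unrestricted estimator with Fourier transform $(1-|ht|^s)_+\,n^{-1}\sum_ie^{it\cdot X_i}$ has risk at most $Qh^{2s}+(c_2(s)+o(1))/(nh^d)$.

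For the onesided estimators, fix $a\ge s$, with $a<d$ if $s\le d/2$. We prove that, as $n\to\infty$ and $h\to0$,

$$\sup_{f\in\mathcal F(s,Q)}\mathrm E\|\widehat f_{a,h}-f\|^2\le(1+o(1))\Big\{Qh^{2s}+\frac{c_1(a)}{nh^d}\Big\}. \tag{10}$$

Write $g=g_a$. Integration in polar coordinates gives

$$\langle\log(1+g)\rangle=\frac{2a\omega}d,\qquad\Big\langle\frac g{1+g}\Big\rangle=\frac{2a\omega}{d+2a},$$

and the difference is $c_1(a)$. Since $\min(|ht|^{2a},1)\le|ht|^{2s}$, (10) under (A2) follows from (1) and Lemma 1.

Now assume (A1). All bounds below are uniform in $f$ and in the scan.

*Step 1: bias and variance.* On the whole cube, $A=\operatorname{diag}(1+g(ht))$. By (9) with $F=f-1$, the integrated squared bias of (2) equals

$$\sum_t\min(|ht|^{2a},1)|\widetilde f(t)|^2\le Qh^{2s}.$$

By (8), $n$ times the integrated variance is at most

$$\int f(y)\int_{x\succ y}\{v(x)^TA_x^{-1}v(y)\}^2dx\,dy=\int f(y)v(y)^TA_y^{-1}v(y)dy-\sum_t\frac{g(ht)}{1+g(ht)}.$$

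Here we used $e_t^2+e_{-t}^2=2$. The last sum is $h^{-d}\{\langle g/(1+g)\rangle+o(1)\}$. It remains to prove

$$\int f(y)v(y)^TA_y^{-1}v(y)dy\le h^{-d}\{\langle\log(1+g)\rangle+o(1)\}. \tag{11}$$

*Step 2: removing the scan.* For an even function $b\ge0$ of bounded support, let $T_b=\sum_tb(ht)\,e_t\otimes e_t$. This finite rank operator is periodic convolution with $k_b(z)=\sum_tb(ht)\cos(t\cdot z)$. For a set $E$ put

$$T_b^E=\mathbf 1_ET_b\mathbf 1_E,\qquad\mathcal D(b,E)=\log\det(I+T_b^E).$$

Then $\operatorname{tr}T_b^E=|E|\sum_tb(ht)$. Also $T_g^E$ has the same nonzero eigenvalues as $\int_Evv^T$.

Restricting the integral in $A_y$ to $E$ can only increase $A_y^{-1}$. So (7) gives $\int_Ev^TA_y^{-1}v\le\mathcal D(g,E)$. With $E_u=\{f>u\}$, it follows that

$$\int f\,v^TA_y^{-1}v\,dy\le\int_0^\infty\mathcal D(g,E_u)du. \tag{12}$$

The right side does not involve the scan.

Fix a large $\Gamma$. Put $g'=(g-\Gamma)_+$ and $g''=\min(g,\Gamma)$, except that $g''(0)=\Gamma$. Then $g''$ is continuous with compact support, and $g\le g'+g''$. On nonnegative operators, $\log\det(I+\cdot)$ is monotone and subadditive. Thus

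$$\mathcal D(g,E)\le\mathcal D(g',E)+\mathcal D(g'',E).$$

*Step 3: low frequencies.* Choose $0<\beta<\min(1,d/(2a))$, with $\beta>1/2$ if $s\le d/2$. Then $\int_0^\infty|E_u|^\beta du$ is bounded. For $s>d/2$ this holds because $f$ is uniformly bounded. Otherwise it follows from $|E_u|\le\min(1,\|f\|^2/u^2)$.

Hadamard's determinant inequality gives $\mathcal D(g',E)\le\sum_t\log\{1+2|E|g'(ht)\}$. Using $\log(1+x)\le x^\beta/\beta$, we obtain

$$\int_0^\infty\mathcal D(g',E_u)du\le C\sum_{0<|ht|<\Gamma^{-1/(2a)}}|ht|^{-2a\beta}\le Ch^{-d}\Gamma^{\beta-d/(2a)}, \tag{13}$$

where $C$ does not depend on $\Gamma$.

*Step 4: the bounded part.* Put $b=g''/(1+g'')$. For positive definite matrices $U$ and $V$ we have $\log\det(UV)\le\operatorname{tr}(UV-I)$. Apply this to $I+T_{g''}^E$ and $I-T_b^E$ on the span of the functions $\mathbf 1_Ee_t$, $|ht|<1$. This gives

$$\mathcal D(g'',E)\le-\log\det(I-T_b^E)+\operatorname{tr}\big(T_{g''}^E-T_b^E-T_{g''}^ET_b^E\big).$$

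Apply Jensen's inequality for $-\log(1-x)$ to the spectral measure of $T_b$ at each unit eigenvector of $T_b^E$ in this span. Summing shows that the first term is at most

$$\operatorname{tr}\big[\mathbf 1_E\{-\log(I-T_b)\}\mathbf 1_E\big]=|E|\sum_t\log\{1+g''(ht)\}.$$

Because $g''-b=g''b$, the second term equals

$$\int k_{g''}(z)k_b(z)\,|E\setminus(E+z)|\,dz .$$

Here shifts are periodic and $z\in[-\frac12,\frac12]^d$.

Now integrate over the level sets. We have $\int_0^\infty|E_u|du=1$ and

$$\int_0^\infty|E_u\setminus(E_u+z)|du=\int\{f-f(\cdot-z)\}_+\le\|f-f(\cdot-z)\|\le C|z|^{\min(s,1)}.$$

Both $\|k_{g''}\|^2$ and $\|k_b\|^2$ are $O(h^{-d})$. By Parseval's identity and the uniform continuity of $g''$,

$$\int k_{g''}(z)^2|1-e^{2\pi iz_j}|^2dz=o(h^{-d}),\qquad j=1,\dots,d .$$

So $\int_{|z|>\varepsilon}k_{g''}^2=o(h^{-d})$ for every $\varepsilon>0$. By Cauchy–Schwarz, $\int|k_{g''}k_b|\,|z|^{\min(s,1)}dz=o(h^{-d})$. Therefore

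$$\int_0^\infty\mathcal D(g'',E_u)du\le h^{-d}\{\langle\log(1+g'')\rangle+o(1)\}.$$

Combine this with (12) and (13). Letting $h\to0$ and then $\Gamma\to\infty$ proves (11), and hence (10).

**Proof of Theorem 1: lower bounds.**

The argument covers both spaces and is uniform in the scan. Let $h$ minimize (3) for $k=1$, and put $g=g_s$. Direct calculation gives

$$Qnh^{2s+d}=\langle|t|^{2s}g\rangle,\qquad nh^dr_1(n)=\langle\log(1+g)\rangle. \tag{14}$$

Fix a nonzero continuous radial function $\gamma$ with $0\le\gamma\le g$, whose support does not contain the origin. By monotone convergence it suffices to prove

$$\liminf_{n\to\infty}nh^d\inf_\rho R_n(\rho)\ge\langle\log(1+\gamma)\rangle. \tag{15}$$

*Step 1: local perturbations.* For large $\Lambda$, let $\mathcal T$ be the set of $t\in(\pi/\Lambda)\{1,2,\dots\}^d$ with $\gamma(t)>0$. The functions

$$\phi_t(y)=(2/\Lambda)^{d/2}\prod_{j=1}^d\cos(t_jy_j)$$

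are orthonormal on $[0,\Lambda]^d$. Take a smooth cutoff $\chi$ with compact support in the interior of this cube. Let it equal one at distance at least one from the boundary, with each derivative bounded uniformly in $\Lambda$.

Put $\psi_t=-|t|^{-2}\Delta(\chi\phi_t)$, where $\Delta$ is the Laplacian. These functions integrate to zero. They equal $\phi_t$ outside a boundary layer of volume $O(\Lambda^{d-1})$. For each fixed integer $k\ge0$ it follows that

$$\max_{t\in\mathcal T}\big\|(-\Delta)^k\psi_t-|t|^{2k}\phi_t\big\|=O(\Lambda^{-1/2}). \tag{16}$$

Let $u=(\gamma(t)^{1/2}\psi_t)_{t\in\mathcal T}$ and $G=\int uu^T$. By (16), the trace norm of $G-\operatorname{diag}(\gamma(t))$ is $o(\Lambda^d)$. On nonnegative matrices, $\log\det(I+\cdot)$ is 1-Lipschitz for this norm. Riemann sums therefore give

$$\Lambda^{-d}\log\det(I+G)\to\langle\log(1+\gamma)\rangle,\qquad\Lambda\to\infty. \tag{17}$$

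*Step 2: the prior.* Fix $\varepsilon>0$. Let $f_0$ be a smooth bounded density that equals a constant $c$ on a cube $D$ with $c|D|\ge1-\varepsilon$. On the unit cube take $f_0=1$. On $\mathbb R^d$ take $f_0$ with compact support; dilation then makes $|f_0|_s$ as small as we wish.

Place $N\sim|D|/(\Lambda h)^d$ disjoint cells $x_l+(0,\Lambda h)^d$ in $D$. Put

$$u_l(x)=u\Big(\frac{x-x_l}h\Big),\qquad\alpha^2=\frac c{nh^d},\qquad f_\theta=f_0+\alpha\sum_{l=1}^N\theta_l^Tu_l .$$

Let all components of $\theta$ be independent with mean zero and variance one. Give them a common smooth, compactly supported density with Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density has these properties.

For fixed $\Lambda$ we have $\sup|f_\theta-f_0|\le C\alpha\to0$. So for large $n$ the $f_\theta$ are uniformly bounded densities.

If $2k\ge s$, Hölder's inequality gives $|F|_s\le\|F\|^{1-s/(2k)}\|\Delta^kF\|^{s/(2k)}$. Apply it to each component of $u_l$ and use (16). We obtain

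$$\mathrm E|f_\theta-f_0|_s^2\le\frac{\langle|t|^{2s}\gamma\rangle+\eta_\Lambda}{nh^{2s+d}},$$

where $\eta_\Lambda\to0$ as $\Lambda\to\infty$, independently of $n$ and $f_0$. By (14), this is at most some $Q'<Q$ for large $\Lambda$. Fix such a $\Lambda$, and choose $f_0$ with $|f_0|_s<\sqrt Q-\sqrt{Q'}$.

The same Hölder inequality and the disjoint supports give

$$|f_\theta-f_0|_s^2\le C\alpha^2h^{d-2s}|\theta|^2\le C|\theta|^2/N$$

for every vector $\theta$. The left side is thus a quadratic form, with operator norm $O(1/N)$, in $O(N)$ independent bounded centred variables. Its variance is $O(1/N)$. Hence $f_\theta\in\mathcal F(s,Q)$ with prior probability tending to one.

Restrict the loss to $D$ and truncate the estimator there to $[c-C\alpha,c+C\alpha]$. This preserves onesidedness, does not increase the loss, and bounds the loss by $O(\alpha^2)$. The minimax risk is therefore at least the Bayes risk on $D$ minus $o(\alpha^2)$.

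*Step 3: the information available at a point.* We use the van Trees inequality (Gill and Levit, 1995). In a regular model with information matrix $\mathcal I(\theta)$, and for a smooth compactly supported prior with information matrix $\mathcal I_0$, every estimator of $b^T\theta$ has Bayes mean squared error at least $b^T\{\mathcal I_0+\mathrm E\mathcal I(\theta)\}^{-1}b$.

Fix $x$ in cell $l$, and condition on the parameters of the other cells. Put

$$E=\{y:y\prec x\},\qquad G_l(x)=h^{-d}\int_Eu_lu_l^T .$$

The estimator at $x$ is a function of the sample in which every observation outside $E$ is replaced by one fixed symbol. The information about $\theta_l$ in that sample is

$$n\alpha^2\Big\{\int_E\frac{u_lu_l^T}{f_\theta}+\frac{(\int_Eu_l)(\int_Eu_l)^T}{\mathrm P_\theta(E^c)}\Big\}\le\Big\{1+o(1)+\frac{c(\Lambda h)^d}{\mathrm P_\theta(E^c)}\Big\}G_l(x).$$

The inequality follows from Cauchy–Schwarz on the cell.

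Outside a set of $x\in D$ of measure $h^{d/2}$ we have $|D\setminus E|\ge h^{d/2}$, and so $\mathrm P_\theta(E^c)\ge ch^{d/2}/2$. For such $x$ the last bracket is uniformly $1+o(1)$. The model is regular, since the density of one observation is affine in $\theta_l$ and bounded below wherever it depends on $\theta_l$. For large $n$ we conclude that

$$\mathrm E\{\widehat f(x)-f_\theta(x)\}^2\ge\frac{\alpha^2}{1+\varepsilon}\,u_l(x)^T\{I+G_l(x)\}^{-1}u_l(x).$$

The right side is $O(\alpha^2)$, so omitting the exceptional set costs $o(\alpha^2)$. Integrate over each cell by (7), with $v=h^{-d/2}u_l$. The Bayes risk is at least

$$\frac{\alpha^2Nh^d}{1+\varepsilon}\log\det(I+G)-o(\alpha^2)=\frac1{nh^d}\Big\{\frac{c|D|}{1+\varepsilon}\,\frac{\log\det(I+G)}{\Lambda^d}-o(1)\Big\}.$$

Letting $\Lambda\to\infty$ and $\varepsilon\to0$, we obtain (15) from (17).

*Step 4: unrestricted estimators.* Now let $h$ minimize (3) for $k=2$, and take $g=g_{s/2}$. The first identity in (14) still holds, and $nh^dr_2(n)=\langle g/(1+g)\rangle$.

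In Step 3 the information is at most $(1+o(1))G$. The log determinant is then replaced by $\operatorname{tr}\{G(I+G)^{-1}\}$. This function is also 1-Lipschitz in trace norm, so after division by $\Lambda^d$ it tends to $\langle\gamma/(1+\gamma)\rangle$. Hence $R_n\ge(1+o(1))r_2(n)$.

Finally, $c_1(s)/c_2(s)=2+2s/d$. ∎

**Proof of Theorem 2.**

Truncation reduces the loss, so we consider only estimators with values in $[1/B,B]$. Put $r_f=\mathrm E_f\ell(f,\widehat f)$ and

$$\lambda_f=\mathrm E_f\Big\{\frac1n\sum_i\log\frac{f(X_i)}{\widehat f(X_i)}+\int\widehat f-1\Big\}.$$

On this range, $\int f\log^2(f/\widehat f)\le c\,\ell(f,\widehat f)$. Lemma 3 therefore gives

$$|\lambda_f-r_f|\le c(\delta\sqrt{r_f}+\delta^2). \tag{18}$$

For the lower bound, generate a point process along the scan with conditional intensity $n\widehat f$, stopping it if it reaches $n+1$ points. By the likelihood formula for point processes (Jacod, 1975), the outcomes with exactly $n$ points, labelled at random, have the subprobability density

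$$q(x_1,\dots,x_n)=\frac{n^n}{n!}\prod_i\widehat f(x_i)\exp\Big(-n\int\widehat f\Big).$$

Thus

$$\mathrm{KL}(f^{\otimes n}\|q)=n\lambda_f+\log(n!e^n/n^n)\le n\lambda_f+2\log n .$$

The average of the left side under any finitely supported prior is at least the mutual information. Hence $C_n/n\le\sup_f\lambda_f+2\delta^2$, and (18) gives the lower bound.

For the upper bound, first take a finite subclass $\{f_j\}$. Let $\pi$ maximize the mutual information on it, and put $q_\pi=\sum_j\pi_jf_j^{\otimes n}$. Differentiating towards each point mass shows that $\mathrm{KL}(f_j^{\otimes n}\|q_\pi)\le C_n$ for every $j$.

Let $\widehat f(x)$ be the average of the $f_j(x)$ with weights proportional to

$$\pi_j\prod_{X_i\prec x}f_j(X_i)\exp\Big(-n\int_{y\prec x}f_j\Big).$$

Between observations, the logarithm of the sum of these weights decreases by $n\widehat f(x)dx$. At $X_i$ it jumps by $\log\widehat f(X_i)$. Therefore

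$$\prod_i\widehat f(X_i)\,e^{-n\int\widehat f}=e^{-n}q_\pi(X_1,\dots,X_n).$$

So $\lambda_{f_j}\le C_n/n$, and (18) gives $r_{f_j}^{1/2}\le(C_n/n)^{1/2}+c\delta$.

Onesided estimators with values in $[1/B,B]$ form a closed bounded convex subset of $L^2(\mathcal X^{n+1})$, which is weakly compact. Each $r_f$ is convex and continuous on this set, and hence weakly lower semicontinuous. The finite intersection property extends the bound to all of $\mathcal G$.

By the chain rule, the mutual information is the sum of the unrestricted Bayes risks for sample sizes $0,\dots,n-1$. This gives the bound on $C_n$. The last two assertions follow because $\mathcal K_n(\rho)\ge\mathcal K_n$. ∎

**Proof of Theorem 3.**

Put $\eta=n/(8B)$ and

$$V(x)=\sum_jw_j(\rho(x))\{\widehat f_j(x)-\widehat f(x)\}^2\le\frac{B^2}4,\qquad\Phi(u)=-\frac1\eta\log\Big\{\frac1J\sum_je^{-\eta\,\mathrm{OSCV}_j(u)}\Big\}.$$

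The continuous increments of $\Phi$ add up to $\int(\widehat f^2+V)$. The values $\rho(X_i)$ are almost surely distinct. Since $e^z\le1+z+z^2$ for $|z|\le1$, the jump at $\rho(X_i)$ is at least $-2\widehat f(X_i)/n-V(X_i)/(2Bn)$.

Also $\Phi(-\infty)=0$ and $\Phi(\infty)\le\mathrm{OSCV}_j(\infty)+\eta^{-1}\log J$. With $H=2(\widehat f-\widehat f_j)+V/(2B)$ we obtain

$$\int(\widehat f^2-\widehat f_j^2+V)-\frac1n\sum_iH(X_i)\le\frac{8B\log J}n .$$

Write $\xi^2=\mathrm E\|\widehat f-f\|^2$, $\xi_j^2=\mathrm E\|\widehat f_j-f\|^2$ and $\tau^2=\mathrm E\int V$. All three are finite. The function $H$ is onesided, with $|H|\le17B/8$ and

$$\Big(\mathrm E\int H^2f\Big)^{1/2}\le\sqrt B\,(2\xi+2\xi_j+\tau/4).$$

Taking expectations and using Lemma 3 and $f\le B$ gives

$$\xi^2-\xi_j^2+\frac{\tau^2}2\le\frac{8B\log J}n+\sqrt B\,\delta\Big(2\xi+2\xi_j+\frac\tau4\Big)+\frac{17B}{4n}.$$

Since $\sqrt B\,\delta\tau/4\le\tau^2/2+B\delta^2/32$ and $\log n\ge1$, it follows that

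$$(\xi-\sqrt B\,\delta)^2\le(\xi_j+\sqrt B\,\delta)^2+\frac{8B\log(nJ)}n .$$

Take square roots and use $2+\sqrt8<5$. ∎

**Proof of Corollary 1.**

Truncation does not increase the risk when $f\le B$. The remainder in Theorem 3 is $O(n^{-1/2}\log n)=o(r_1(n)^{1/2})$.

Fix a rational $a\ge s$ that is admissible in (10). For large $n$ the candidates include this $a$, with a bandwidth asymptotically equal to the minimizer of (10). Letting $a\downarrow s$ proves the upper bound. The lower bound of Theorem 1 applies because its prior uses uniformly bounded densities. For $s>d/2$ the whole ball is bounded by $\log n$ when $n$ is large. ∎

**Proof of Theorem 4.**

Put $p=1+m|\widetilde f|^2$. Then $\log p$ is bounded and integrable, so Lemma 1 applies to $S=1/p$. By (1), every kernel satisfies

$$mM(L)=\big\langle p|\widetilde L|^2-2(p-1)\operatorname{Re}\widetilde L+p-1\big\rangle .$$

Take $H$ from the proof of Lemma 1, so that $p=|e^H|^2$. The real part of $H$ is bounded in the upper half-plane. Hence $|1-e^H|\le C|H|$ there, and $1-e^H$ is also the transform of a onesided kernel.

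For onesided $L$ put $\zeta=\widetilde L-\widetilde L^*$. Expanding $mM(L)$ around $L^*$ gives the linear term

$$2\operatorname{Re}\big\langle\overline\zeta\,(1-pe^{-H})\big\rangle=2\operatorname{Re}\big\langle\zeta(1-e^H)\big\rangle .$$

This is zero, because $\langle\widetilde L_1\widetilde L_2\rangle=\int L_1(u)L_2(-u)du=0$ for any two onesided kernels. Therefore

$$m\{M(L)-M(L^*)\}=\langle p|\zeta|^2\rangle,$$

and $L^*$ is optimal. Lemma 1 gives $mM(L^*)=\langle Sp-1-\log S\rangle=\langle\log p\rangle$. Fubini's theorem completes (5).

For any kernel $K$, completing the square gives

$$m\{M(K)-M(K^*)\}=\big\langle p|\widetilde K-\widetilde K^*|^2\big\rangle .$$

Since $\widetilde K^*=1-1/p$, we have $K^*=\mathrm{do}(L^*)$. The map $z\mapsto(1-|1-z|^2)_+$ is 2-Lipschitz on $\mathbb C$. Together with (1), this proves (6). ∎

**Proof of Proposition 1.**

Almost surely the observations have distinct first coordinates. For $L=L_S$ and for $L=\mathrm{do}(L_S)$, the function $\operatorname{Re}\widetilde L$ is integrable and $L+\check L$ is continuous at each $X_i-X_j$, $i\ne j$. Fourier inversion gives

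$$n\,\mathrm{CV}(L)=\big\langle|\widetilde L|^2I-2\operatorname{Re}\widetilde L\,(I-1)\big\rangle .$$

By Lemma 1,

$$n\,\mathrm{CV}(L_S)=\langle(S-1)I-\log S\rangle,\qquad n\,\mathrm{CV}(\mathrm{do}(L_S))=\langle(S^2-1)I+2(1-S)\rangle .$$

On $B_j$ we thus minimize $S_jI_j-\log S_j$ and $S_j^2I_j-2S_j$, respectively. Both have the unique minimizer $\min(1,1/I_j)$ in $(0,1]$. ∎

## References

Atar, R. and Weissman, T., 2012, Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Transactions on Information Theory*, **58**, 1302–1318.

Cheng, M.Y., Fan, J. and Marron, J.S., 1997, On automatic boundary corrections. *The Annals of Statistics*, **25**, 1691–1708.

Cohen, A., Weissman, T. and Merhav, N., 2008, Scanning and sequential decision making for multidimensional data, Part II: The noisy case. *IEEE Transactions on Information Theory*, **54**, 5609–5631.

Dalelane, C., 2005, Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

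Duncan, T.E., 1970, On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, **19**, 215–220.

Efromovich, S.Y. and Pinsker, M.S., 1982, Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission*, **18**, 175–189.

Gill, R.D. and Levit, B.Y., 1995, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Gohberg, I.C. and Krein, M.G., 1970, *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, Providence.

Golubev, G.K., 1992, Nonparametric estimation of smooth probability densities in $L_2$. *Problems of Information Transmission*, **28**, 44–54.

Golubev, G.K. and Pinsker, M.S., 1983, Minimax extrapolation of sequences. *Problems of Information Transmission*, **19**, 275–283.

Hall, P. and Johnstone, I., 1992, Empirical functionals and efficient smoothing parameter selection. *Journal of the Royal Statistical Society B*, **54**, 475–530.

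Hart, J.D. and Yi, S., 1998, One-sided cross-validation. *Journal of the American Statistical Association*, **93**, 620–631.

Jacod, J., 1975, Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **31**, 235–253.

Juditsky, A., Rigollet, P. and Tsybakov, A.B., 2008, Learning by mirror averaging. *The Annals of Statistics*, **36**, 2183–2206.

Mammen, E., Martínez-Miranda, M.D., Nielsen, J.P. and Sperlich, S., 2010, Do-validation for kernel density estimation. Preprint FOR916 10-22. Published in 2011 in *Journal of the American Statistical Association*, **106**, 651–660.

Mammen, E., Martínez-Miranda, M.D., Nielsen, J.P. and Sperlich, S., 2014, Further theoretical and practical insight to the do-validated bandwidth selector. *Journal of the Korean Statistical Society*, **43**, 355–365.

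No, A. and Weissman, T., 2014, Minimax filtering regret via relations between information and estimation. *IEEE Transactions on Information Theory*, **60**, 4832–4847.

Pinsker, M.S., 1980, Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

Poor, H.V., 1980, On robust Wiener filtering. *IEEE Transactions on Automatic Control*, **25**, 531–536.

Rigollet, P., 2006, Adaptive density estimation using the blockwise Stein method. *Bernoulli*, **12**, 351–370.

Savchuk, O.Y., 2017, One-sided cross-validation for nonsmooth density functions. arXiv:1703.05157.

Schipper, M., 1996, Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Mathematical Methods of Statistics*, **5**, 253–274.

Watson, G.S. and Leadbetter, M.R., 1963, On the estimation of the probability density, I. *The Annals of Mathematical Statistics*, **34**, 480–491.

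Yang, Y. and Barron, A., 1999, Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, **27**, 1564–1599.

Yovits, M.C. and Jackson, J.L., 1955, Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 193–199.
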